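\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\di}{\operatorname{d}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\cco}{\operatorname{\overline{conv}}}
\newcommand{\cspan}{\operatorname{\overline{span}}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
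\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Asplund Averaging, Generic Smoothness\\ and the Quotients of Smooth Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We remove the hypothesis on the dual norm from Asplund averaging. We first prove that a Banach space with a locally uniformly rotund norm has an equivalent G\^ateaux smooth norm if and only if its dual ball is weak$^*$ fragmentable, and that in this case the generic equivalent norm is both smooth and locally uniformly rotund. The main tool is a convex--concave kernel, built by infimal convolution, which applies a different dual perturbation at different points of the space. We then obtain a converse, valid in every Banach space, to the theorem of Preiss, Phelps, Namioka and Ribarska: the dual ball is weak$^*$ fragmentable if and only if the space is a quotient of a G\^ateaux smooth space. Likewise, the Asplund spaces are exactly the quotients of Fr\'echet smooth spaces.
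\end{abstract}

\section{Introduction}

Asplund averaging \cite{Asp} produces a norm with two good properties from two norms that have one each. Arag\'on Artacho, Borwein, Mart\'in-M\'arquez and Yao \cite[\S5.1]{ABMY} present it as an application of infimal convolution, and use it to obtain norms that are both strictly convex and smooth. In their account, as in Asplund's and in the Baire category version of Fabian, Zaj\'i\v cek and Zizler \cite{FZZ}, smoothness itself is never averaged. What is averaged is the rotundity of a dual norm. This is a real restriction: Talagrand \cite{Tal} showed that $C[0,\omega_1]$ has a smooth norm but no equivalent norm with strictly convex dual.

We show that no dual rotundity is needed. If a Banach space has an equivalent locally uniformly rotund (LUR) norm and an equivalent G\^ateaux smooth norm, then a residual set of its equivalent norms have both properties (Theorem~\ref{t:average}). The smooth norm enters only through the weak$^*$ fragmentability of the dual ball, which Ribarska \cite{Rib92} derived from it by the method of Preiss, Phelps and Namioka \cite{PPN}. So, in spaces with an LUR norm, this necessary condition for smooth renormability is also sufficient.

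Haydon \cite{Hay90} showed that it is not sufficient in general. Our second main result identifies the class that it does describe: \emph{an arbitrary Banach space has a weak$^*$ fragmentable dual ball if and only if it is isomorphic to a quotient of a G\^ateaux smooth space} (Theorem~\ref{t:quot}). The same proof characterizes Asplund spaces as the quotients of Fr\'echet smooth spaces (Theorem~\ref{t:quotF}).

\subsection{Preliminaries}

Throughout, $X\neq\{0\}$ is a real Banach space with norm $\|\cdot\|$, closed unit ball $B_X$, unit sphere $S_X$, dual $X^*$ and density character $\dens X$. Topological notions for subsets of $X^*$, including the closed convex hull $\cco$, refer to the weak$^*$ topology. The diameter $\diam C$ and the distance function $\di_C$ of a set $C\subseteq X^*$ refer to the dual norm. We write $\sigma_C(h):=\sup_{\psi\in C}\scal{\psi}{h}$ for $h\in X$, and $\osc(\theta,C):=\sup_C\theta-\inf_C\theta$ for a bounded function $\theta$ on $C$. Compact spaces are Hausdorff.

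A \emph{gauge} is a sublinear function $p\colon X\to\RR$ with $a\|\cdot\|\le p\le b\|\cdot\|$ for some $a,b>0$. The even gauges are the equivalent norms. We denote the set of gauges by $\cG$ and the set of equivalent norms by $\cN$, and give both the metric
\[
d(p,q):=\sup_{x\in B_X}|p(x)-q(x)|.
\]
Each of $\cG$ and $\cN$ is an open subset of a complete metric space, hence a Baire space, and its topology is unchanged if $\|\cdot\|$ is replaced by an equivalent norm. A property holds for the \emph{generic} norm, or gauge, if it holds on a residual set.

For $p\in\cG$, the set $p^\circ:=\{\psi\in X^*\mid\psi\le p\}$ is compact and convex, and $p=\sigma_{p^\circ}$. For $\eta\ge0$ put
\[
\partial_\eta p(x):=\{\psi\in p^\circ\mid\scal{\psi}{x}\ge p(x)-\eta\}.
\]
Then $\partial p(x):=\partial_0p(x)$ is the usual subdifferential, and
\begin{equation}\label{e:sub}
\scal{\psi}{h}\le p(x+h)-p(x)+\eta,\quad\forall\psi\in\partial_\eta p(x),\ \forall h\in X.
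\end{equation}
By \v Smulyan's test (see \cite[\S4.2]{BV}), $p$ is G\^ateaux differentiable at $x$ if and only if $\partial p(x)$ is a singleton, and Fr\'echet differentiable at $x$ if and only if $\diam\partial_\eta p(x)\to0$ as $\eta\downarrow0$. We call $p$ \emph{G\^ateaux smooth} or \emph{Fr\'echet smooth} if it is differentiable in the corresponding sense at every $x\ne0$. The norm $\|\cdot\|$ is \emph{LUR} if $x,x_n\in S_X$ and $\|x+x_n\|\to2$ imply $x_n\to x$.

A compact space $K$ is \emph{fragmented} by a metric $\rho$ if every nonempty subset of $K$ has nonempty relatively open subsets of arbitrarily small $\rho$-diameter. It is \emph{fragmentable} if such a metric exists. No relation between $\rho$ and the topology of $K$ is assumed. Fragmentability of $B_{X^*}$ does not depend on the choice of equivalent norm.

\subsection{Structure of this paper}

Section~\ref{s:aux} collects the known results that we use, with one lemma on fragmentations and one on LUR norms. In Section~\ref{s:kernel} we construct the kernel and the perturbation that replaces Asplund's average. Section~\ref{s:generic} contains the theorems on generic smoothness and their first applications. In Section~\ref{s:quot} we describe the quotients of smooth spaces.

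\section{Fragmentability \& locally uniformly rotund norms}\label{s:aux}

\begin{fact}[Ribarska]\label{f:Rib}\emph{(See \cite{Rib87,Rib92} or \cite[Chapter~5]{Fab}.)}
\begin{enumerate}
\item\label{f:Rib1} Closed subspaces, continuous images and countable products of fragmentable compact spaces are fragmentable.
\item\label{f:Rib2} A compact space $K$ is fragmentable if and only if $B_{C(K)^*}$ is fragmentable.
\item\label{f:Rib3} If $X$ has an equivalent G\^ateaux smooth norm, then $B_{X^*}$ is fragmentable.
\end{enumerate}
\end{fact}

A \emph{bump} is a nonzero real function with bounded support.

\begin{fact}[Fosgerau]\label{f:Fos}\emph{(See \cite{Fos}.)}
If $X$ has a Lipschitz and G\^ateaux differentiable bump, then $B_{X^*}$ is fragmentable.
\end{fact}

\begin{fact}[Asplund spaces]\label{f:Asp}\emph{(See \cite[Chapters~I and II]{DGZ}.)}
The space $X$ is Asplund if and only if $B_{X^*}$ is fragmented by the dual norm, if and only if every separable subspace of $X$ has separable dual. Every space with a Fr\'echet smooth norm is Asplund.
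\end{fact}

\begin{fact}[Fabian, Zaj\'i\v cek and Zizler]\label{f:FZZ}\emph{(See \cite{FZZ} or \cite[\S II.4]{DGZ}.)}
If $X$ has an equivalent LUR norm, then the generic equivalent norm on $X$ is LUR.
\end{fact}

Our first lemma selects a small piece of each closed set, in a way that is stable under small enlargements of the set. The device comes from the selection theorems of Jayne and Rogers \cite{JR}.

\begin{lemma}[Last piece]\label{l:piece}
Let the compact space $K$ be fragmented by $\rho$, and let $\varepsilon>0$. One can assign to each nonempty closed $D\subseteq K$ a nonempty closed set $\tau(D)\subseteq D$ of $\rho$-diameter at most $\varepsilon$, with the following property. For each nonempty closed $M\subseteq K$ there are an open set $V\supseteq M$ and a closed set $F$ such that
\[
\tau(D)=D\cap F\quad\text{for every closed $D$ with }M\subseteq D\subseteq V.
\]
\end{lemma}

\begin{proof}
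Put $F_0:=K$. If $F_\alpha\neq\varnothing$, obtain $F_{\alpha+1}$ by removing from $F_\alpha$ a nonempty relatively open set of $\rho$-diameter at most $\varepsilon$. At limit ordinals take intersections. The closed sets $F_\alpha$ decrease strictly until they become empty.

By compactness, a nonempty closed set $D$ has a largest index $\alpha(D)$ with $D\cap F_{\alpha(D)}\ne\varnothing$. Put $\tau(D):=D\cap F_{\alpha(D)}$, which lies in $F_{\alpha(D)}\setminus F_{\alpha(D)+1}$. Given $M$, take $F:=F_{\alpha(M)}$ and $V:=K\setminus F_{\alpha(M)+1}$. If $M\subseteq D\subseteq V$, then $\alpha(D)=\alpha(M)$.
\end{proof}

Let $0<\delta\le1$. We say that a family $\cA$ of nonempty subsets of $S_X$ is \emph{$\delta$-exposed} if, for each $A\in\cA$ and $x\in A$, there is $u\in B_{X^*}$ such that
\begin{equation}\label{e:exp}
\scal{u}{x}=1\quad\text{and}\quad u\le1-\delta\ \text{ on every }A'\in\cA\setminus\{A\}.
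\end{equation}
It is \emph{exposed} if it is $\delta$-exposed for some $\delta$. The next lemma is a quantitative form of the slicely isolated networks of Molt\'o, Orihuela, Troyanski and Valdivia \cite{MOTV}. The proof uses Stone's well-ordering argument \cite{Sto}.

\begin{lemma}[Exposed networks]\label{l:net}
Suppose that $\|\cdot\|$ is LUR. Then there are exposed families $\cA_m$, $m\in\NN$, such that every $x\in S_X$ lies in members of $\bigcup_m\cA_m$ of arbitrarily small diameter.
\end{lemma}

\begin{proof}
Fix a well-ordering $\prec$ of $S_X$. For $n,k\in\NN$ and $y\in S_X$ let
\[
H_{n,k}(y):=\big\{x\in S_X\ \big|\ \|x-y\|\le\tfrac1n-\tfrac1k,\ \text{ and }\|x-y'\|\ge\tfrac1n\text{ for all }y'\prec y\big\}.
\]
These sets have diameter at most $2/n$. For fixed $n$ they cover $S_X$: given $x$, take the first $y$ with $\|x-y\|<1/n$, and then $k$ large. For fixed $n$ and $k$, sets corresponding to different points $y$ are at distance at least $1/k$ from each other.

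Let $S_{k,l}$ be the set of $x\in S_X$ for which there is $u\in B_{X^*}$ with $\scal{u}{x}=1$ and
\[
\scal{u}{x'}\le1-\tfrac1l\quad\text{whenever }x'\in S_X\text{ and }\|x'-x\|\ge\tfrac1k.
\]
Since $\|x+x'\|\ge1+\scal{u}{x'}$ and the norm is LUR, we have $\bigcup_lS_{k,l}=S_X$ for each $k$. For each triple $(n,k,l)$, the nonempty sets $H_{n,k}(y)\cap S_{k,l}$, $y\in S_X$, form a $(1/l)$-exposed family. These countably many families are as required.
\end{proof}

\section{A pointwise Asplund average}\label{s:kernel}

The classical way to smooth a norm is to add a convex function to its conjugate, that is, to form an infimal convolution. One dual function must then serve all points of $X$, and this is why a rotund dual norm is needed. We shall use a different dual function on each member of an exposed family. The difficulty is to keep the result convex on $X$, and the kernel below resolves it. Deville's lemma \cite[Lemma~VII.1.1]{DGZ} has a similar purpose in the construction of LUR norms, where the functions to be combined are defined on $X$ itself.

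Throughout this section $\cA$ is a $\delta$-exposed family, and a nonempty compact convex set $C_A\subseteq B_{X^*}$ is given for each $A\in\cA$. We put
\[
\theta_A:=\di_{C_A},\qquad w_A:=1+\delta\big(1-\tfrac14\theta_A^2\big).
\]
The function $\theta_A$ is convex and nonexpansive. It is weak$^*$ lower semicontinuous, because its lower level sets are the compact sets $C_A+rB_{X^*}$. On $B_{X^*}$ we have $0\le\theta_A\le2$. Hence $w_A$ is concave and weak$^*$ upper semicontinuous on $B_{X^*}$, with values in $[1,1+\delta]$.

\subsection{The kernel}

For $y\in X$ and $\psi\in B_{X^*}$ define
\begin{equation}\label{e:K}
K(y,\psi):=\inf\Big\{\sum_i\lambda_iw_{A_i}(\psi)+2\Big\|y-\sum_i\lambda_ix_i\Big\|\Big\}.
\end{equation}
The infimum is over all finite, possibly empty, families with $\lambda_i\ge0$ and $x_i\in A_i\in\cA$. Thus $K(\cdot,\psi)$ is the infimal convolution of $2\|\cdot\|$ with the largest sublinear function that is at most $w_A(\psi)$ on each $A$.

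\begin{lemma}[Kernel]\label{l:K}
The following hold.
\begin{enumerate}
\item\label{l:K1} $K(\cdot,\psi)$ is sublinear and $0\le K(y,\psi)\le2\|y\|$.
\item\label{l:K2} $K(y,\cdot)$ is concave and weak$^*$ upper semicontinuous on $B_{X^*}$.
\item\label{l:K3} $K(x,\psi)=w_A(\psi)$ whenever $x\in A\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
(\ref{l:K1}): Families can be scaled and concatenated, which gives sublinearity. The empty family gives the upper bound.

(\ref{l:K2}): $K(y,\cdot)$ is an infimum of concave upper semicontinuous functions.

(\ref{l:K3}): The family consisting of $x$ alone, with $\lambda=1$, shows that $K(x,\psi)\le w_A(\psi)$. For the reverse inequality take $u$ as in \eqref{e:exp} and put $v:=w_A(\psi)u$, so that $\|v\|\le2$. Let $x_i\in A_i\in\cA$. If $A_i=A$, then $\scal{v}{x_i}\le w_{A_i}(\psi)$. If $A_i\ne A$, then
\[
\scal{v}{x_i}\le(1+\delta)(1-\delta)\le1\le w_{A_i}(\psi).
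\]
Therefore, for every family in \eqref{e:K},
\begin{align*}
w_A(\psi)=\scal{v}{x}&=\sum_i\lambda_i\scal{v}{x_i}+\Big\langle v,x-\sum_i\lambda_ix_i\Big\rangle\\
&\le\sum_i\lambda_iw_{A_i}(\psi)+2\Big\|x-\sum_i\lambda_ix_i\Big\|.\qedhere
\end{align*}
\end{proof}

\subsection{The perturbation}

From now on $\cP$ stands for either $\cN$ or $\cG$, and
\[
\cP_1:=\big\{p\in\cP\ \big|\ \textstyle\sup_{B_X}p<1\big\}.
\]
This set is open in $\cP$, and $p^\circ\subseteq B_{X^*}$ for $p\in\cP_1$.

\begin{proposition}\label{p:rigid}
The set of all $p\in\cP_1$ such that
\begin{equation}\label{e:rigid}
\lim_{\eta\downarrow0}\osc\big(\theta_A,\partial_\eta p(x)\big)=0,\quad\forall A\in\cA,\ \forall x\in A,
\end{equation}
is residual in $\cP_1$.
\end{proposition}

\begin{proof}
For $0<\varepsilon<1$, let $\mathcal O_\varepsilon$ be the set of $q'\in\cP_1$ for which there is $\eta>0$ with
\[
\osc\big(\theta_A,\partial_\eta q'(x)\big)\le17\varepsilon,\quad\forall A\in\cA,\ \forall x\in A.
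\]
It suffices to show that each $\mathcal O_\varepsilon$ has dense interior in $\cP_1$.

Fix $p\in\cP_1$, and take any $t\in\left]0,\varepsilon\right[$ with $\sup_{B_X}p+4t<1$. Define
\begin{equation}\label{e:q}
L(y,\psi):=\scal{\psi}{y}+tK(y,\psi)+tK(-y,-\psi),\qquad q(y):=\sup_{\psi\in p^\circ}L(y,\psi).
\end{equation}
By Lemma~\ref{l:K}(\ref{l:K1}), $q$ is sublinear and $p\le q\le p+4t\|\cdot\|$. Since $L(-y,-\psi)=L(y,\psi)$, the function $q$ is even when $p$ is. So $q\in\cP_1$ and $d(p,q)\le4t$. As $t$ can be arbitrarily small, it remains to prove that $q$ is an interior point of $\mathcal O_\varepsilon$. Put
\[
c:=\frac{t\delta}{4},\qquad\gamma:=\frac{c\,\varepsilon^2}{4},\qquad s:=\frac\gamma2,\qquad\eta:=ts.
\]
Let $x\in A\in\cA$, and consider the set of approximate maximizers
\[
W:=\{\psi\in p^\circ\mid L(x,\psi)\ge q(x)-\gamma\}.
\]
It is nonempty, and it is convex and compact by Lemma~\ref{l:K}(\ref{l:K2}).

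First we claim that
\begin{equation}\label{e:oscW}
\osc(\theta_A,W)\le\varepsilon.
\end{equation}
By Lemma~\ref{l:K}(\ref{l:K2}) and (\ref{l:K3}), the function $L(x,\cdot)+c\,\theta_A^2$ is concave on $B_{X^*}$. Let $\psi,\psi'\in W$ have midpoint $\psi''$, and write $a:=\theta_A(\psi)$ and $a':=\theta_A(\psi')$. Since $\theta_A(\psi'')\le(a+a')/2$, we get
\begin{align*}
q(x)\ge L(x,\psi'')&\ge\frac{L(x,\psi)+L(x,\psi')}2+c\,\frac{a^2+a'^2}2-c\Big(\frac{a+a'}2\Big)^2\\
&\ge q(x)-\gamma+\frac c4(a-a')^2.
\end{align*}
Thus $(a-a')^2\le4\gamma/c=\varepsilon^2$, which is \eqref{e:oscW}.

Next we claim that
\begin{equation}\label{e:incr}
q(x+h)-q(x)\le\sigma_W(h)+4ts\quad\text{whenever }\|h\|=s.
\end{equation}
Indeed, for $\psi\in p^\circ$, Lemma~\ref{l:K}(\ref{l:K1}) gives
\[
L(x+h,\psi)\le L(x,\psi)+\scal{\psi}{h}+4ts.
\]
If $\psi\in W$, then $L(x,\psi)+\scal{\psi}{h}\le q(x)+\sigma_W(h)$. If $\psi\notin W$, then
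\[
L(x,\psi)+\scal{\psi}{h}\le q(x)-\gamma+s=q(x)-s\le q(x)+\sigma_W(h).
\]
Taking the supremum over $\psi$ proves \eqref{e:incr}.

Now let $q'\in\cP_1$ satisfy $d(q,q')<\eta$, and let $\chi\in\partial_\eta q'(x)$. For $\|h\|=s$ we have $\|x+h\|\le2$, so \eqref{e:sub} and \eqref{e:incr} yield
\[
\scal{\chi}{h}\le q'(x+h)-q'(x)+\eta\le q(x+h)-q(x)+4\eta\le\sigma_W(h)+8t\|h\|.
\]
By homogeneity, $\scal{\chi}{h}\le\sigma_W(h)+8t\|h\|$ for all $h\in X$. The right-hand side is the support function of the compact convex set $W+8tB_{X^*}$, so $\chi$ belongs to this set. As $\theta_A$ is nonexpansive, \eqref{e:oscW} gives
\[
\osc\big(\theta_A,\partial_\eta q'(x)\big)\le\varepsilon+16t\le17\varepsilon.
\]
The number $\eta$ does not depend on $A$ or $x$. Hence $q'\in\mathcal O_\varepsilon$.
\end{proof}

Note that neither $K$ nor $q$ needs to be smooth. The kernel contributes to the subgradients of $q$ only an error of order $t$.

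\section{Generic smoothness}\label{s:generic}

If the dual of some equivalent norm is strictly convex (respectively LUR), then the generic norm is G\^ateaux (respectively Fr\'echet) smooth \cite{FZZ}. A dual LUR norm also forces an LUR renorming of $X$, by a theorem of Haydon \cite{Hay08}. Without dual rotundity, the closest earlier result that we know is due to H\'ajek and Proch\'azka \cite{HP}. Starting from a Fr\'echet smooth norm and suitable projectional resolutions of the identity, they construct a norm that is both Fr\'echet smooth and LUR. They note that density and residuality of Fr\'echet smooth norms were unknown even on $C[0,\alpha]$. In the G\^ateaux case, Cheng, Jiang and Yuan \cite[Remark~7.3]{CJY} ask whether every convex body in a smooth space can be approximated by smooth ones.

\subsection{The main theorem}

Proposition~\ref{p:rigid} confines $\partial p(x)$ to $C_A$ as soon as the two sets meet. We therefore choose $C_A$ to be the convex hull of the last piece of an outer approximation to $\partial p(x)$. This approximation must depend on $p$, but it can be made locally constant in $p$ on a dense open set.

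\begin{theorem}[Generic smoothness]\label{t:generic}
Suppose that $X$ has an equivalent LUR norm, and let $\cP$ be $\cN$ or $\cG$.
\begin{enumerate}
\item\label{t:g1} If $B_{X^*}$ is fragmentable, then the generic $p\in\cP$ is G\^ateaux smooth.
\item\label{t:g2} If $X$ is Asplund, then the generic $p\in\cP$ is Fr\'echet smooth.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\|\cdot\|$ is LUR. Smoothness is invariant under positive scaling, and $\cP$ is the union of the open sets $n\cP_1$, $n\in\NN$. So it is enough to work in $\cP_1$.

Let $\rho$ be a metric that fragments $B_{X^*}$. In case (\ref{t:g2}), take the metric of the dual norm (Fact~\ref{f:Asp}). For $k\in\NN$, let $\tau_k$ be given by Lemma~\ref{l:piece} with $\varepsilon=1/k$. Let $(\cA_m)_{m\in\NN}$ be given by Lemma~\ref{l:net}. For $n\in\NN$, let $\cU_n$ be a maximal disjoint family of nonempty open subsets of $\cP_1$ of diameter at most $1/n$. By maximality, its union is dense in $\cP_1$.

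\emph{Step 1: the residual set.}
For $U\in\cU_n$ and $A\in\cA_m$ put
\[
D(U,A):=\overline{\bigcup\{\partial q(y)\mid q\in U,\ y\in A\}},\qquad C_k(U,A):=\cco\tau_k\big(D(U,A)\big).
\]
These are nonempty compact subsets of $B_{X^*}$. For fixed $U$, $m$ and $k$, apply Proposition~\ref{p:rigid} to the family $\cA_m$ and the sets $C_A:=C_k(U,A)$. Call the resulting residual set $\cR(U,m,k)$, and define
\[
\cR:=\bigcap_{n\in\NN}\ \bigcup_{U\in\cU_n}\Big(U\cap\bigcap_{m,k\in\NN}\cR(U,m,k)\Big).
\]
A union of meagre sets contained in pairwise disjoint open sets is meagre. Hence each of the unions above is residual in $\cP_1$, and so is $\cR$.

\emph{Step 2: locating the subdifferential.}
Fix $p\in\cR$, $x\in S_X$ and $k\in\NN$, and put $M:=\partial p(x)$. For each $n$, let $U_n$ be the member of $\cU_n$ that contains $p$. Choose $m_n\in\NN$ and $A_n\in\cA_{m_n}$ with $x\in A_n$ and $\diam A_n\le1/n$. Write
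\[
D_n:=D(U_n,A_n),\qquad C_n:=C_k(U_n,A_n),
\]
and
\[
E_n:=\big\{\psi\in B_{X^*}\ \big|\ \psi\le p+\tfrac1n\|\cdot\|,\ \scal{\psi}{x}\ge p(x)-\tfrac3n\big\}.
\]
The sets $E_n$ are compact and decrease to $M$. If $q\in U_n$, $y\in A_n$ and $\psi\in\partial q(y)$, then $\psi\le q\le p+\frac1n\|\cdot\|$ and
\[
\scal{\psi}{x}\ge q(y)-\tfrac1n\ge p(y)-\tfrac2n\ge p(x)-\tfrac3n.
\]
Hence $M\subseteq D_n\subseteq E_n$.

Let $V$ and $F$ be the sets that Lemma~\ref{l:piece} associates with $\tau_k$ and $M$. By compactness, there is $n_0$ such that $E_n\subseteq V$ for all $n\ge n_0$. For these $n$ we have
\begin{equation}\label{e:pieces}
\varnothing\ne\tau_k(M)=M\cap F\subseteq D_n\cap F=\tau_k(D_n),\qquad C_n=\cco(D_n\cap F).
\end{equation}
Thus $\di_{C_n}$ vanishes at a point of $M$, and that point lies in every $\partial_\eta p(x)$. Since $p\in\cR(U_n,m_n,k)$, property \eqref{e:rigid} gives
\begin{equation}\label{e:trap}
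\lim_{\eta\downarrow0}\ \sup\{\di_{C_n}(\psi)\mid\psi\in\partial_\eta p(x)\}=0,\quad\forall n\ge n_0.
\end{equation}

\emph{Step 3: proof of} (\ref{t:g1}).
The convex hull of a set of small $\rho$-diameter need not be small, so we pass to extreme points. By \eqref{e:pieces} and \eqref{e:trap}, $M\subseteq C_n\subseteq\cco(E_n\cap F)$ for all $n\ge n_0$. The compact sets $E_n\cap F$ decrease to $M\cap F$, whence
\[
\sigma_M(h)\le\lim_{n\to\infty}\sigma_{E_n\cap F}(h)=\sigma_{M\cap F}(h),\quad\forall h\in X.
\]
So $M=\cco(M\cap F)$. By Milman's converse to the Krein--Milman theorem, every extreme point of $M$ lies in the closed set $M\cap F=\tau_k(M)$. The set of extreme points of $M$ therefore has $\rho$-diameter at most $1/k$. Since $k$ was arbitrary, $M$ has only one extreme point, and so it is a singleton by the Krein--Milman theorem. Thus $p$ is G\^ateaux differentiable at $x$.

\emph{Step 4: proof of} (\ref{t:g2}).
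Now $\rho$ is the metric of the dual norm. Passing to the weak$^*$ closed convex hull does not increase the norm diameter, so $\diam C_n\le1/k$. By \eqref{e:trap},
\[
\lim_{\eta\downarrow0}\diam\partial_\eta p(x)\le\tfrac1k.
\]
Since $k$ was arbitrary, $p$ is Fr\'echet differentiable at $x$.

In both cases $x\in S_X$ was arbitrary and $p$ is positively homogeneous, so $p$ is smooth.
\end{proof}

\begin{theorem}[Asplund averaging without dual rotundity]\label{t:average}
Suppose that $X$ has an equivalent LUR norm. Then the following are equivalent.
\begin{enumerate}
\item\label{t:a1} $X$ has an equivalent G\^ateaux smooth norm.
\item\label{t:a2} $X$ has a Lipschitz and G\^ateaux differentiable bump.
\item\label{t:a3} $B_{X^*}$ is fragmentable.
\item\label{t:a4} The generic equivalent norm on $X$ is both LUR and G\^ateaux smooth.
\end{enumerate}
\end{theorem}

\begin{proof}
``(\ref{t:a1})$\Rightarrow$(\ref{t:a2})'': Compose the norm with a nonzero $C^1$ function supported in $[1,2]$.

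``(\ref{t:a2})$\Rightarrow$(\ref{t:a3})'': This is Fact~\ref{f:Fos}.

``(\ref{t:a3})$\Rightarrow$(\ref{t:a4})'': Intersect the residual sets given by Theorem~\ref{t:generic}(\ref{t:g1}) and Fact~\ref{f:FZZ}.

``(\ref{t:a4})$\Rightarrow$(\ref{t:a1})'': $\cN$ is a nonempty Baire space.
\end{proof}

\begin{remark}
The LUR hypothesis cannot be dropped. Haydon's space in \cite{Hay90} is Asplund, so it satisfies (\ref{t:a3}), but it has no equivalent G\^ateaux smooth norm. The hypothesis holds in all weakly Lindel\"of determined spaces, and in $C(K)$ for every Valdivia compact $K$; see \cite[Chapter~VII]{DGZ} and \cite{Kal}.\qede
\end{remark}

\subsection{First applications}

\begin{corollary}[Transfer]\label{c:transfer}
Let $Y$ be a G\^ateaux smooth Banach space, and let $T\colon Y\to X$ be a bounded linear operator with dense range. If $X$ has an equivalent LUR norm, then the generic norm on $X$ is LUR and G\^ateaux smooth.
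\end{corollary}

\begin{proof}
The adjoint $T^*$ is injective, so it maps $B_{X^*}$ homeomorphically into a multiple of $B_{Y^*}$. Hence $B_{X^*}$ is fragmentable by Fact~\ref{f:Rib}, and Theorem~\ref{t:average} applies.
\end{proof}

\begin{corollary}[Spaces of continuous functions]\label{c:CK}
Let $K$ be a compact space such that $C(K)$ has an equivalent LUR norm, for instance a Corson or Valdivia compact. Then $C(K)$ has an equivalent G\^ateaux smooth norm if and only if $K$ is fragmentable.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t:average} with Fact~\ref{f:Rib}(\ref{f:Rib2}).
\end{proof}

\begin{example}\label{ex:omega}
An ordinal interval is fragmented by the discrete metric, since the least element of any nonempty subset is relatively isolated. So $K:=[0,\omega_1]^{\NN}$ is fragmentable. It is also a Valdivia compact \cite{Kal}. Hence the generic norm on $C(K)$ is LUR and G\^ateaux smooth.

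This space is not Asplund, since $K$ is not scattered. It has no equivalent norm with strictly convex dual, by \cite{Tal}, since $C[0,\omega_1]$ is one of its quotients. So neither classical averaging nor the results of \cite{HP} apply to it.

The spaces $C[0,\alpha]$ themselves are Asplund and have LUR norms \cite[Proposition~1.3]{Hay99}. Theorem~\ref{t:generic}(\ref{t:g2}) shows that their Fr\'echet smooth norms are residual.\qede
\end{example}

The next corollary answers the question of \cite[Remark~7.3]{CJY} for spaces with an LUR norm.

\begin{corollary}[Convex bodies]
Suppose that $X$ has an equivalent LUR norm and an equivalent G\^ateaux smooth norm. Then every bounded closed convex set with nonempty interior is a limit, in the Hausdorff metric, of smooth and strictly convex bodies.
\end{corollary}

\begin{proof}
After a translation, the set is $\{p\le1\}$ for some $p\in\cG$. By Fact~\ref{f:Rib}(\ref{f:Rib3}) and Theorem~\ref{t:generic}(\ref{t:g1}), there are G\^ateaux smooth gauges $p_n\to p$. By Theorem~\ref{t:average}, there is a G\^ateaux smooth and strictly convex norm $r\in\cN$. The bodies $\{p_n+r/n\le1\}$ are smooth and strictly convex, and they converge to $\{p\le1\}$.
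\end{proof}

\section{Quotients of smooth spaces}\label{s:quot}

Fragmentability of the dual ball passes to quotients, as does the Asplund property. Smooth renormability behaves differently: Haydon \cite{Hay99} constructed a space with a Fr\'echet smooth norm and a quotient with no such norm. This leads to the question:

\begin{quotation}
\noindent\emph{Which Banach spaces are quotients of smooth Banach spaces?}
\end{quotation}

We show that the obvious necessary conditions are sufficient. By Theorem~\ref{t:generic}, it is enough to represent $X$ as a quotient of a space with an LUR norm, without losing fragmentability.

\subsection{A locally uniformly rotund cover}

The usual cover $\ell_1(\Gamma)$ does not preserve these properties. We use instead a transfinite version of the classical space of coefficients of convergent series, normed by the supremum of the partial sums.

\begin{fact}[Zizler]\label{f:Ziz}\emph{(See \cite{Ziz}.)}
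Let $(T_\alpha)_{\alpha\in\Gamma}$ be bounded linear operators on a Banach space $Z$, each of whose ranges has an equivalent LUR norm. Suppose that, for every $z\in Z$,
\[
(\|T_\alpha z\|)_{\alpha\in\Gamma}\in c_0(\Gamma)\quad\text{and}\quad z\in\cspan\{T_\alpha z\mid\alpha\in\Gamma\}.
\]
Then $Z$ has an equivalent LUR norm.
\end{fact}

\begin{proposition}\label{p:cover}
There are a Banach space $Z$ with $\dens Z=\dens X$ and a linear operator $Q\colon Z\to X$ that maps the open unit ball onto the open unit ball, such that the following hold.
\begin{enumerate}
\item\label{p:c1} $Z$ has an equivalent LUR norm.
\item\label{p:c2} If $B_{X^*}$ is fragmentable, then so is $B_{Z^*}$.
\item\label{p:c3} If $X$ is Asplund, then so is $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa:=\dens X$, and let $(x_\alpha)_{\alpha<\kappa}$ be a dense family in $S_X$. In the space $C([0,\kappa],X)$ with the supremum norm, consider the vectors
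\[
z_\alpha:=\mathbf 1_{[\alpha+1,\kappa]}\,x_\alpha,\qquad\alpha<\kappa.
\]
They are continuous because $[\alpha+1,\kappa]$ is open and closed. Let $Z$ be their closed linear span, and put $Qz:=z(\kappa)$.

We have $\|Q\|\le1$, $\|z_\alpha\|=1$ and $Qz_\alpha=x_\alpha$. So $Q(B_Z)$ is dense in $B_X$. By the usual iteration from the proof of the open mapping theorem, $Q$ maps the open unit ball onto the open unit ball. It follows also that $\dens Z=\kappa$.

(\ref{p:c1}): For $z\in Z$ and $\alpha<\kappa$, there is a scalar $c_\alpha(z)$ with
\[
z(\alpha+1)-z(\alpha)=c_\alpha(z)\,x_\alpha.
\]
Indeed, this holds for $z=z_\beta$, with $c_\alpha(z_\beta)=\delta_{\alpha\beta}$, and it passes to the closed linear span. Since $|c_\alpha(z)|\le2\|z\|$, we have $(c_\alpha(z))_{\alpha<\kappa}\in c_0(\kappa)$ by density. Define the rank one operators $T_\alpha z:=c_\alpha(z)z_\alpha$.

Fix $z\in Z$ and let $Z_0:=\cspan\{T_\alpha z\mid\alpha<\kappa\}$. For $\beta\le\kappa$, let $z^\beta$ be the function $\xi\mapsto z(\min\{\xi,\beta\})$. Then $z^0=0$ and $z^{\beta+1}=z^\beta+T_\beta z$. If $\beta$ is a limit ordinal, continuity of $z$ gives
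\[
\|z^\beta-z^\alpha\|=\sup_{\alpha\le\xi\le\beta}\|z(\xi)-z(\alpha)\|\to0\quad\text{as }\alpha\uparrow\beta.
\]
By transfinite induction, $z^\beta\in Z_0$ for every $\beta\le\kappa$. In particular $z=z^\kappa\in Z_0$, and Fact~\ref{f:Ziz} applies.

(\ref{p:c2}): The compact space $H:=[0,\kappa]\times B_{X^*}$ is fragmentable, by Example~\ref{ex:omega} and Fact~\ref{f:Rib}(\ref{f:Rib1}). Sending $z$ to the function $(\xi,\psi)\mapsto\scal{\psi}{z(\xi)}$ embeds $Z$ isometrically in $C(H)$. By the Hahn--Banach theorem, $B_{Z^*}$ is a continuous image of $B_{C(H)^*}$. It is therefore fragmentable, by Fact~\ref{f:Rib}(\ref{f:Rib1}) and (\ref{f:Rib2}).

(\ref{p:c3}): A separable subspace of $Z$ is contained in $Z_1:=\cspan\{z_{\alpha_\xi}\mid\xi<\gamma\}$ for some countable ordinal $\gamma$ and some strictly increasing family $(\alpha_\xi)_{\xi<\gamma}$. Let $Y:=\cspan\{x_{\alpha_\xi}\mid\xi<\gamma\}$. Then $Y^*$ is separable by Fact~\ref{f:Asp}.

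The norm of a finite sum $\sum_\alpha c_\alpha z_\alpha$ is the largest norm of a partial sum of $\sum_\alpha c_\alpha x_\alpha$, taken in increasing order of $\alpha$. Hence $z_{\alpha_\xi}\mapsto\mathbf 1_{[\xi+1,\gamma]}x_{\alpha_\xi}$ extends to an isometric embedding of $Z_1$ in $C([0,\gamma],Y)$. Since $[0,\gamma]$ is a countable compact space, the dual of the latter space is $\ell_1([0,\gamma],Y^*)$, which is separable. So every separable subspace of $Z$ has separable dual, and $Z$ is Asplund.
\end{proof}

\subsection{The characterizations}

We may now prove the converse of Fact~\ref{f:Rib}(\ref{f:Rib3}) announced in the Introduction. No renorming hypothesis is made on $X$.

\begin{theorem}[Quotients of G\^ateaux smooth spaces]\label{t:quot}
For every Banach space $X$, the following are equivalent.
\begin{enumerate}
\item\label{t:q1} $B_{X^*}$ is fragmentable.
\item\label{t:q2} For every $\varepsilon>0$, $X$ is $(1+\varepsilon)$-isomorphic to a quotient of a Banach space of the same density character whose norm is LUR and G\^ateaux smooth.
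\item\label{t:q3} $X$ is isomorphic to a quotient of a G\^ateaux smooth Banach space.
\item\label{t:q4} Some bounded linear operator from a G\^ateaux smooth Banach space into $X$ has dense range.
\end{enumerate}
\end{theorem}

\begin{proof}
``(\ref{t:q1})$\Rightarrow$(\ref{t:q2})'': Take $Z$ and $Q$ from Proposition~\ref{p:cover}. Then $X$ is isometric to $Z/\ker Q$, the space $Z$ has an equivalent LUR norm, and $B_{Z^*}$ is fragmentable. By Theorem~\ref{t:average}, the norms on $Z$ that are LUR and G\^ateaux smooth are dense. After rescaling one of them, we get such a norm $p$ with $\|\cdot\|\le p\le(1+\varepsilon)\|\cdot\|$. The quotient norms satisfy the same inequalities.

``(\ref{t:q2})$\Rightarrow$(\ref{t:q3})$\Rightarrow$(\ref{t:q4})'': Clear.

``(\ref{t:q4})$\Rightarrow$(\ref{t:q1})'': This was shown in the proof of Corollary~\ref{c:transfer}.
\end{proof}

\begin{theorem}[Quotients of Fr\'echet smooth spaces]\label{t:quotF}
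A Banach space is Asplund if and only if it is isomorphic to a quotient of a Fr\'echet smooth Banach space. The latter space can be taken to be LUR and of the same density character, and the isomorphism constant can be taken arbitrarily close to $1$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'': Argue as in the previous proof, using Proposition~\ref{p:cover}(\ref{p:c3}), Theorem~\ref{t:generic}(\ref{t:g2}) and Fact~\ref{f:FZZ}.

``$\Leftarrow$'': Let $Q\colon Z\to X$ be a bounded linear surjection with $Z$ Fr\'echet smooth. By Fact~\ref{f:Asp}, the multiples of $B_{Z^*}$ are fragmented by the dual norm. The adjoint $Q^*$ embeds $B_{X^*}$ in one of them, and it is both a weak$^*$ homeomorphism and a norm isomorphism onto its image. So $B_{X^*}$ is fragmented by the dual norm.
\end{proof}

Recall that a compact space is a \emph{Radon--Nikod\'ym compact} if it is homeomorphic to a weak$^*$ compact subset of the dual of an Asplund space.

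\begin{corollary}[Compact spaces]
A compact space $K$ is fragmentable if and only if it is homeomorphic to a weak$^*$ compact subset of the dual of a G\^ateaux smooth space. It is a Radon--Nikod\'ym compact if and only if the same holds with a Fr\'echet smooth space.
\end{corollary}

\begin{proof}
If $K$ is fragmentable, then Fact~\ref{f:Rib}(\ref{f:Rib2}) and Theorem~\ref{t:quot} give a bounded linear surjection $Q\colon Z\to C(K)$ with $Z$ G\^ateaux smooth. The map $Q^*$ embeds the set of point masses in $Z^*$. The converse follows from Fact~\ref{f:Rib}. The second statement follows in the same way from Theorem~\ref{t:quotF} and Fact~\ref{f:Asp}.
\end{proof}

Theorem~\ref{t:quot} lets one carry results from smooth spaces to all spaces with fragmentable dual ball, by composing with $Q$. We give one instance.

\begin{fact}[Preiss]\label{f:Preiss}\emph{(See \cite{Pre}.)}
If $Z$ has an equivalent G\^ateaux smooth norm, then every locally Lipschitz real function on an open subset of $Z$ is G\^ateaux differentiable on a dense subset of its domain.
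\end{fact}

\begin{corollary}[Lipschitz functions]
If $B_{X^*}$ is fragmentable, then every locally Lipschitz real function $f$ on an open set $\Omega\subseteq X$ is G\^ateaux differentiable on a dense subset of $\Omega$.
\end{corollary}

\begin{proof}
Let $Q\colon Z\to X$ be a bounded linear surjection with $Z$ G\^ateaux smooth. By Fact~\ref{f:Preiss}, $f\circ Q$ is G\^ateaux differentiable on a dense subset $G$ of $Q^{-1}(\Omega)$. For $z\in G$, its derivative vanishes on $\ker Q$, and so equals $Q^*\psi$ for some $\psi\in X^*$. As $Q$ is onto, $\psi$ is the G\^ateaux derivative of $f$ at $Qz$. Finally, $Q(G)$ is dense in $\Omega$.
\end{proof}

\section{Concluding comments}

Asplund's construction and the perturbation \eqref{e:q} both obtain smoothness from a convex penalty on the dual. In \eqref{e:q} the penalty varies with the point, and the LUR norm of the space is what allows this. The dual then has to supply only a fragmentation.

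There are now two sufficient conditions for the generic norm to be G\^ateaux smooth: a strictly convex dual norm \cite{FZZ}, or an LUR norm together with a fragmentable dual ball. Neither implies the other. This is shown by Example~\ref{ex:omega} and by Haydon's space \cite{Hay99} that has a strictly convex dual norm but no equivalent strictly convex norm. We do not know a common generalization that is also necessary.

\begin{problem}
Characterize the Banach spaces on which the generic equivalent norm is G\^ateaux smooth.
\end{problem}

\end{document}
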